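# Generalization of Adversarial Training for Shallow Neural Networks after Stability Is Lost

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training of a smooth two-layer network is known to be stable when the network is wide, the steps are small and the attack is accurate, each relative to the length of training. We ask how much the network can memorize once these conditions fail. For width $m$, input dimension $d$, $T$ steps of size $\eta$ and attack precision $\beta$, the answer is governed by one number, $Q=\eta T(m^{-1/2}+\eta+\beta)$. **The trained network generalizes like a $d\times m$ matrix of rank $Q$.** With $n$ examples, its robust generalization gap is $\widetilde{\mathcal O}\big(\sqrt{\min\{Q,m,d\}(m+d)/n}\big)$ for every initialization, data distribution and threat model. We prove a **matching lower bound**, up to logarithms and jointly in all six parameters, whenever $Q\gtrsim\ln T$.

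## 1 Introduction

Adversarial training [Madry et al., 2018] is the standard defense against small malicious perturbations of the input. It overfits readily: the robust test error often rises while the robust training error is still falling [Rice et al., 2020].

Zhang, Wang and Arora [2024] identified a regime in which this cannot happen. They study two-layer networks with smooth activation, with no assumption on the initialization or the data distribution. If $m\gtrsim(\eta T)^2$, they bound the expected robust generalization gap of gradient descent by
$$\mathcal O\big(\eta\sqrt T+\eta T/n+\sqrt{\beta\eta T}\big).$$
This is informative when three quantities are small: $\eta T/\sqrt m$, $\eta^2T$ and $\beta\eta T$. Once the first exceeds a constant, their estimate grows exponentially.

A stability estimate only measures how far apart two runs end up. An unstable run might have learned one bit about its training set, or all of it. We therefore ask: *how many examples does it cost to violate each of the three conditions by a given factor?* We find that the three quantities add, and that each unit of their sum $Q$ costs about $m+d$ examples. Our contributions are the following.

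1. We bound the robust generalization gap of all iterates by $\widetilde{\mathcal O}\big(\sqrt{\min\{Q,m,d\}(m+d)/n}\big)$. The bound needs neither early stopping nor over-parameterization, and involves no norm of the weights.
2. We obtain it from a deterministic compression theorem. Every iterate is close to a matrix built from $\mathcal O(Qm)$ training examples and $\mathcal O(Q)$ rank-one corrections.
3. We show that the bound is tight up to logarithms for all $Q\gtrsim\ln T$. Negative curvature, a large step size and an imprecise attack each attain it on their own. When $m\ge d$, it is attained for $\ell_2$ attacks.

### 1.1 Related Work

**Stability Analysis.** Hardt et al. [2016] and Bassily et al. [2020] established stability of gradient methods for smooth and non-smooth convex losses. Xing et al. [2021] treated adversarial losses. Weak convexity extends these results to shallow networks [Richards and Kuzborskij, 2021, Lei et al., 2022], subject to a lower bound on the width. The closest work is Zhang et al. [2024]. Their Lemmas A.2 and A.4 are stated in the spectral norm and then used in the Frobenius norm. Our upper bound exploits the difference between the two.

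**Robust Generalization Guarantee.** Rademacher and covering bounds [Yin et al., 2019, Mustafa et al., 2022, Xiao et al., 2024] need no stability, but depend on norms of the full weight matrix. Li and Telgarsky [2023] consider ReLU networks linearized at a Gaussian initialization. Within distance $R$ of it, they obtain $\widetilde{\mathcal O}(R(d+\sqrt m)/\sqrt n)$ for attacks of constant radius. Tuci et al. [2026] bound the gap of chaotic training through a Lyapunov-type dimension. Their result assumes twice differentiable dynamics and contains a mutual information term.

**Compression and Lower Bounds.** Our upper bound combines three known ideas:

- the perceptron as a sample compression scheme [Littlestone and Warmuth, 1986, Moran et al., 2018];
- greedy rank-one approximation [Frieze and Kannan, 1999];
- uniform convergence around a reference trajectory [Amir et al., 2022].

Our lower bound uses the code-based loss of Feldman [2016]. Writing the sample into the weights and decoding it later is a device from convex lower bounds [Schliserman et al., 2024, Livni, 2024, Burla and Livni, 2026]. Amir et al. [2021] showed that the term $\eta\sqrt T$ causes overfitting in convex problems. Those constructions may use arbitrary convex functions, whereas here each per-example gradient has rank one.

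## 2 Problem Setup

**Notation.** For matrices, $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms. The letters $c,C$ denote positive absolute constants. A tilde hides powers of $\ln(nT)$. We write $\rho=m^{-1/2}$ and $\tau=\eta T$.

We use the model of Zhang et al. [2024], with input radius and smoothness constant equal to one. Inputs lie in the unit ball $\mathcal X\subset\mathbb R^d$, labels are $\pm1$, and $S=\{z_i=(x_i,y_i)\}_{i=1}^n\sim\mathcal D^n$. The network is
$$f(x;W)=\sum_{s=1}^m a_s\phi(\langle w_s,x\rangle),\qquad W=[w_1,\dots,w_m]\in\mathbb R^{d\times m}.$$
The weights $a_s\in\{\pm\rho\}$ are fixed. The activation $\phi$ is 1-Lipschitz and 1-smooth, meaning that $\phi'$ is also 1-Lipschitz. The initialization $W_0$ is any matrix chosen independently of $S$.

**Adversarial Attacks.** Each $x$ has a nonempty compact perturbation set $\mathcal B(x)\subseteq\mathcal X$. With $\ell(u)=\ln(1+e^{-u})$, let
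$$\ell_{rob}(z,W)=\max_{\tilde x\in\mathcal B(x)}\ell(yf(\tilde x;W)).$$
A *$\beta$-optimal attack* maps $(z,W)$ to a point $\tilde x(z,W)\in\mathcal B(x)$ whose loss is at least $\ell_{rob}(z,W)-\beta$. It is *exact* if $\beta=0$. We assume that a measurable exact attack exists. An *instance* is a choice of $(\phi,a,W_0,\mathcal D,\mathcal B)$.

**Adversarial Training.** For $\eta\in(0,1]$ and $\beta\in[0,1]$, we consider
$$W_{t+1}=W_t-\eta\sum_{i=1}^n p_{t,i}\,\nabla_W\ell(y_if(\tilde x_{t,i};W_t)),\qquad \tilde x_{t,i}=\tilde x(z_i,W_t),\tag{1}$$
where each $p_t$ is a probability vector. Gradient descent (GD) has $p_{t,i}=1/n$. Other choices give single-pass, multi-pass and minibatch SGD.

**Generalization Gap.** Since $W_0$ is arbitrary, the loss has no a priori bound. We clip it for evaluation only. Let $\bar\ell=\min\{\ell_{rob},1\}$ and
$$\varepsilon_{gen}(W)=\mathbb E_{z\sim\mathcal D}\,\bar\ell(z,W)-\frac1n\sum_{i=1}^n\bar\ell(z_i,W).$$
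The robust 0-1 loss is at most $\bar\ell/\ln2$.

## 3 Main Result

Our results are stated in terms of
$$Q:=\frac{\eta T}{\sqrt m}+\eta^2T+\beta\eta T.$$
The guarantee of Zhang et al. [2024] is informative only when $Q=\mathcal O(1)$.

### 3.1 Generalization Guarantees without Stability

**Theorem 3.1.** Let $n\ge3$ and fix any instance. With probability at least $1-\delta$ over $S$, every run of (1) with a $\beta$-optimal attack satisfies
$$\max_{t\le T}|\varepsilon_{gen}(W_t)|\le C\sqrt{\frac{\min\{Q,m,d\}\,(m+d)}{n}}\,\ln(nT)+C\sqrt{\frac{\ln(2/\delta)}n}.$$

The bound holds for all runs simultaneously. The weights $p_t$, the attack and the returned iterate may therefore depend on the data.

For comparison, suppose that the iterates stay within distance $\mathcal O(\sqrt\tau)$ of $W_0$, as they do under gradient flow from a bounded initial loss. Uniform convergence over that ball (Lemma A.3) asks for about $\tau(m+d)$ examples. Theorem 3.1 multiplies this requirement by $\rho+\eta+\beta$. For small steps and accurate attacks, it saves a factor of $\sqrt m$.

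### 3.2 Matching Lower Bounds

**Theorem 3.2.** Let $m,d,n,T\ge C$ and $Q\ge C\ln T$. Put $P=\min\{Q/\ln T,\,m,\,d\}\,(m+d)$.

(a) There are an instance and a $\beta$-optimal attack for which GD satisfies
$$\mathbb E_S\max_{t\le T}\varepsilon_{gen}(W_t)\ge c\min\{1,\sqrt{P/n}\}.$$

(b) If $n\le cP$, there are an instance and a $\beta$-optimal attack for which the following holds with probability at least $1-2e^{-cn}$. An early iterate of GD has zero robust test error. Every iterate with $T/10\le t\le T$ has zero robust training error and robust test error at least $1/3$.

The perturbation sets can be taken finite. If $m\ge d$, they can instead be Euclidean balls of a common radius. If $\beta\le\max\{\rho,\eta\}$, both statements hold for every exact attack.

Together, the two theorems determine the worst case.

**Corollary 3.3.** Under the assumptions of Theorem 3.2, the supremum of $\mathbb E_S\max_{t\le T}\varepsilon_{gen}(W_t)$ over instances and $\beta$-optimal attacks is
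$$\widetilde\Theta\left(\min\left\{1,\sqrt{\frac{\min\{Q,m,d\}(m+d)}n}\right\}\right).$$

We note three consequences.

- **The sample size jumps.** When $Q$ is a small constant, stability gives a small gap from $\mathcal O(\tau)\le\mathcal O(\sqrt m)$ examples. After training longer by a logarithmic factor, $\Omega(m+d)$ examples can be necessary.
- **Width first helps and then hurts.** If $\eta,\beta\le\rho$ and $C\ln T\le Q\le\min\{m,d\}$, a small constant gap requires $\widetilde\Theta(\tau(\sqrt m+d/\sqrt m))$ examples. This expression is smallest at $m=d$.
- **Attack precision has a natural scale.** In the regime of Corollary 3.3, lowering $\beta$ below $\rho+\eta$ does not change the worst-case rate.

The lower bounds concern the full class of instances covered by Theorem 3.1 and by Zhang et al. [2024]. The activation and the very large initialization are tailored to the parameters, and the Euclidean balls have radius close to one. Part (a) concerns the worst iterate. Better bounds may hold for a particular activation or initialization.

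## 4 Proof Sketch

### 4.1 Generalization Guarantees without Stability

We follow the iterate $W_t$ with a reference matrix $V$ that has a short description. Fix an exact attack, and let $G(z,V)$ be the gradient of the loss at the attacked point. Fix $1/4$-nets $\mathcal N_d$ and $\mathcal N_m$ of the unit spheres, of sizes at most $9^d$ and $9^m$. We allow two moves:

- an *example move* $V\leftarrow V-\rho\,G(z_i,V)$, with $i\in[n]$;
- a *rank-one move* $V\leftarrow V+\frac12uv^\top$, with $u\in\mathcal N_d$ and $v\in\mathcal N_m$.

**Lemma 4.1.** For every sample, every run of (1) and every $t\le T$, some $V$ with $\|W_t-V\|_F^2\le4Q$ can be reached from $W_0$ by at most $4Qm$ example moves and $16Q$ rank-one moves.

Let $E=W_t-V$. Negative curvature increases $\|E\|_F^2$ at a rate of order $\rho\|E\|_2^2$. Bounding this by $\rho\|E\|_F^2$ leads to exponential growth. We instead make a rank-one move whenever $\|E\|_2>1$, so the growth is linear. Each such move removes a constant amount from $\|E\|_F^2$, so few are needed.

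### 4.2 Matching Lower Bounds

We divide the weights into $k\approx\min\{Q/\ln T,m,d\}$ blocks. Each block stores $N\approx m+d$ bits of the sample as a codeword. The examples first leave a faint trace of these bits in the weights. One frequent input, the *driver*, then enlarges each codeword to constant norm.

The difficulty is that the attacker avoids any direction in which the loss has already decreased. To push a codeword at speed $\gamma$, we must give the attacker an incentive of order $\gamma$ to keep choosing it. Each term of $Q$ supplies one.

- An imprecise attack may simply give up $\beta$.
- A copy of the codeword that overshoots zero at every step keeps norm of order $\eta$, which gives an incentive of order $\eta$.
- Negative curvature grows a copy of the codeword to constant norm, which gives an incentive of order $\rho$.

Filling one block therefore takes training time $\widetilde{\mathcal O}(1/\max\{\beta,\eta,\rho\})$.

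## 5 Conclusion

Once stability is lost, the conditions on width, step size and attack precision combine into a single quantity, which acts as the rank of the learned matrix. The resulting bound is tight up to logarithms for $Q\gtrsim\ln T$. We leave open the window $1\lesssim Q\lesssim\ln T$, and the sharp rate for $\ell_2$ attacks when $d\gg m$.

# Supplementary Material

## A Technical Theorems and Lemmas

**Lemma A.1** (Zhang et al. [2024, Lemmas A.2, A.4, A.5]). Let $G$ be the gradient of the loss at a $\beta$-optimal adversarial example for $(z,W)$. Then $\|G\|_F\le1$, and for all $V$,
$$|\ell_{rob}(z,V)-\ell_{rob}(z,W)|\le\|V-W\|_2,$$
$$\ell_{rob}(z,V)\ge\ell_{rob}(z,W)+\langle G,V-W\rangle-\beta-\tfrac\rho2\|V-W\|_2^2.$$

*Proof.* Let $E=V-W$ and $\|x\|\le1$. Then $\|\nabla_Wf(x;W)\|_F\le1$ and $|f(x;V)-f(x;W)|\le\rho\|E^\top x\|_1\le\|E\|_2$. The error of the linear approximation of $f(x;\cdot)$ at $W$ is at most $\frac\rho2\|E^\top x\|^2$. The claims follow because $\ell$ is convex and 1-Lipschitz. For the last claim, evaluate both networks at the adversarial example for $W$. □

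**Lemma A.2.** If $\|E\|_2>\epsilon$, there are $u\in\mathcal N_d$ and $v\in\mathcal N_m$ with $\|E-\frac\epsilon2uv^\top\|_F^2\le\|E\|_F^2-\epsilon^2/4$.

*Proof.* The net points nearest to the top singular vectors satisfy $u^\top Ev\ge\|E\|_2/2$. Expand the square. □

**Lemma A.3.** Fix $V$ and $R$, and let $n\ge2$. With probability at least $1-\delta$,
$$\sup_{\|W-V\|_F\le R}|\varepsilon_{gen}(W)|\le CR\sqrt{\frac{m+d}n}\ln n+C\sqrt{\frac{\ln(2/\delta)}n}.$$

*Proof.* Apply Lemma A.2 repeatedly to $W-V$. After at most $4R^2/\epsilon^2$ applications, the remainder has spectral norm at most $\epsilon$. By Lemma A.1, the functions $\bar\ell(\cdot,W)$ therefore have a sup-norm $\epsilon$-cover of size
$$\mathcal C(\epsilon)\le(9^{m+d}+1)^{4R^2/\epsilon^2}.$$
For a $[0,1]$-valued class, symmetrization and Dudley's chaining bound the expected supremum by
$$Cn^{-1/2}\Big(1+\int_{n^{-1/2}}^1\sqrt{\ln\mathcal C(\epsilon)}\,d\epsilon\Big);$$
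see Vershynin [2018, Chapter 8]. Evaluate the integral and apply McDiarmid's inequality. □

## B Missing Proofs in Section 3.1

*Proof of Lemma 4.1.* Start with $V=W_0$, and write $E=W_t-V$. Before each training step, repeat the following moves as long as either applies.

- If $\langle G(z_i,V),E\rangle<-\rho$ for some $i$, make that example move. It replaces $E$ by $E+\rho G(z_i,V)$, which lowers $\|E\|_F^2$ by at least $\rho^2=1/m$.
- If $\|E\|_2>1$, make the rank-one move given by Lemma A.2 with $\epsilon=1$. This lowers $\|E\|_F^2$ by at least $1/4$.

The loop terminates. Afterwards $\|E\|_2\le1$, and $\langle G(z_i,V),E\rangle\ge-\rho$ for all $i$.

Let $G_{t,i}$ be the $i$-th gradient in (1). Apply the last inequality of Lemma A.1 at $W_t$ and at $V$, and add the results:
$$\langle G_{t,i},E\rangle\ge\langle G(z_i,V),E\rangle-\beta-\rho\|E\|_2^2\ge-\beta-2\rho.$$
The training step therefore satisfies
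$$\Big\|E-\eta\sum_ip_{t,i}G_{t,i}\Big\|_F^2\le\|E\|_F^2+2\eta(\beta+2\rho)+\eta^2.$$
The quantity $\|E\|_F^2$ starts at zero, is nonnegative, and gains at most $4Q$ in total. This bounds both its value and the number of moves of each kind. □

*Proof of Theorem 3.1.* We first prove the bound with $Q$ in place of $\min\{Q,m,d\}$. We may assume $4Qm\le n/2$, since otherwise it is trivial.

A *program* is a list of at most $J=\lfloor4Qm\rfloor$ example moves, given by their indices, interleaved with at most $K=\lfloor16Q\rfloor$ rank-one moves. The number $\Gamma$ of programs is at most $2^{J+K+1}n^J9^{(m+d)K}$. Hence
$$\ln\Gamma\le1+CQ(m+d)\ln n.$$

Fix a program and condition on the examples that it indexes. Its output $V$ is then fixed, and at least $n/2$ independent examples remain. Apply Lemma A.3 to these examples, with $R=2\sqrt Q$ and failure probability $\delta/\Gamma$. Restoring the indexed examples changes an empirical average by at most $J/n\le\sqrt{4Qm/n}$. A union bound over programs and Lemma 4.1 prove the claim.

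If $Q>\min\{m,d\}$, we count parameters instead. All iterates lie within Frobenius distance $T$ of $W_0$. That ball has a $1/n$-cover of size $(1+2nT)^{md}$. Apply Hoeffding's inequality on the cover, and use $md\le\min\{m,d\}(m+d)$. □

## C Missing Proofs in Section 3.2

All labels in this section are $+1$, and all $a_s$ equal $\rho$. The attacker thus minimizes $f$, and we call the minimum the *margin*. Put $\lambda(u)=-\ell'(u)=1/(1+e^u)$.

### C.1 Reduction to Menu Problems

Let $m'=\lfloor m/2\rfloor$. An *action* is a function of $U=[u_1,\dots,u_{m'}]\in\mathbb R^{(d-1)\times m'}$ of the form
$$F_\alpha(U)=\rho\sum_{s\le m'}\psi_{\alpha,s}(\langle u_s,x_\alpha\rangle),$$
where the *input* $x_\alpha$ has norm at most one and each $\psi_{\alpha,s}$ is 1-Lipschitz and 1-smooth. In particular, $\text{const}+\langle U,x\nu^\top\rangle$ is an action whenever $\|x\|\le1$ and $\|\nu\|_\infty\le\rho$.

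A *menu problem* is a distribution on finitely many *types*, each with a finite menu of actions. The margin of a type is the least value on its menu. Let $\hat p_o$ be the frequency of type $o$ in the sample. In a *run*, each type plays one action $F_{t,o}$ at each step, and
$$U_0=0,\qquad U_{t+1}=U_t+\eta\sum_o\hat p_o\,\lambda(F_{t,o}(U_t))\nabla F_{t,o}(U_t).$$
A run is *exact* if every action played is a minimizer on its menu.

**Lemma C.1.** Fix a menu problem, $n,\eta,T$ and $\epsilon>0$. There is an instance with one data point per type and finite perturbation sets with the following property. For every sample and every exact attack, the margins of all types under GD stay within $\epsilon$ of those of some exact run, up to time $T$.

Suppose instead that $\beta>0$ and that a rule, depending only on the type and $U$, always plays within $\beta/2$ of the minimum. Then the same approximation holds between the runs of this rule and GD with a suitable $\beta$-optimal attack.

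Finally, suppose that the inputs $x_\alpha$ are nonnegative unit vectors taking at most $m/2-1$ distinct values, with pairwise inner products at most $1/\sqrt2$. Then the perturbation sets can be Euclidean balls.

*Proof.* Regard different menus as disjoint. Assign to the types disjoint intervals $I_o=[\xi_o-l,\xi_o+l]\subset[1,2]$. Assign to the actions of $o$ distinct labels $\xi_\alpha\in I_o$. Put $\omega_s=3^sK$. For large $K$, the points $\omega_s\xi_\alpha$ are as far from each other, and from zero, as we wish.

Hence, for large $C_0$ and then large $K$, there is a nonnegative, compactly supported, 1-Lipschitz and 1-smooth function $\phi_0$ with
$$\phi_0(u)=0,\qquad\phi_0(\omega_s\xi_\alpha+u)=\psi_{\alpha,s}(u)+C_0\qquad(|u|\le\tau+1).$$
Indeed, outside each window one can bring the slope to zero and then descend slowly to zero.

For small $\kappa>0$, initialize neuron $s\le m'$ at $(0,\omega_s/\kappa)$ and the other neurons at zero. Put
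$$p_\alpha=((1-\sqrt\kappa)x_\alpha,\ \kappa\xi_\alpha)\in\mathcal X.$$
All iterates satisfy $\|W-W_0\|_F\le\tau$. For such a $W$, let $U$ be its upper left $(d-1)\times m'$ block. At $p_\alpha$, neuron $s\le m'$ has pre-activation $\omega_s\xi_\alpha+\langle u_s,x_\alpha\rangle+o(1)$ as $\kappa\to0$.

*Finite sets.* Let $\phi=\phi_0-m'C_0/m$. Give type $o$ the perturbation set $\{p_\alpha:\alpha\text{ in its menu}\}$, and take one of these points as its data point. Uniformly in $W$, the following holds as $\kappa\to0$.

> (∗) At $p_\alpha$, the output and its gradient in $U$ are $F_\alpha(U)+o(1)$ and $\nabla F_\alpha(U)+o(1)$. The same holds at every exact adversarial example of type $o$, for some $\alpha$ in the menu of $o$.

*Balls.* Give type $o$ the data point $(0,\kappa\xi_o)$ and the radius $((1-\sqrt\kappa)^2+\kappa^2l^2)^{1/2}$. For small $\kappa$, this ball lies in $\mathcal X$ and contains the points $p_\alpha$ of that type.

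Choose $\pi'$ so that the numbers $\langle\pi',x\rangle$, over the distinct inputs $x$, are at least 10 and at least 10 apart. Put $\pi=(\pi',1/\kappa)$. Let $\chi:\mathbb R\to[0,1]$ be smooth and compactly supported in $(0.95,\infty)$. Require it to equal one exactly at $1-\sqrt\kappa$ and at the points $\langle\pi,p_\alpha\rangle$.

Initialize one spare neuron at $\Lambda^2\pi$, and one at $\Lambda^2(x,0)$ for each distinct input $x$. Set
$$\phi(u)=\phi_0(u)-\Lambda\chi(u/\Lambda^2)+(2\Lambda-m'C_0)/m.$$
For large $\Lambda$, this is 1-Lipschitz and 1-smooth, and only these spare neurons reach the support of the second term.

At any point of $\mathcal X$, at most one of the neurons $\Lambda^2(x,0)$ reaches that support, because $\|x+x'\|<1.85$ for distinct inputs. So the values of $\chi$ sum to at most 2. At $p_\alpha$ they sum to $2-\mathcal O(\Lambda^{-2})$, and $\phi_0$ vanishes on all spare neurons. The output at $p_\alpha$ is therefore bounded as $\Lambda\to\infty$.

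It follows that exact adversarial examples approach, uniformly in $W$, the set of points $p$ in the ball such that $\chi(\langle\pi,p\rangle)=1$ and $\langle(x,0),p\rangle=1-\sqrt\kappa$ for some input $x$. By the choice of radius, the second condition places $p$ within $\kappa l$ of $((1-\sqrt\kappa)x,\kappa\xi_o)$. The first then forces $x=x_\alpha$ and $p_d/\kappa=\xi_\alpha+\mathcal O(\kappa)$ for an action $\alpha$ of type $o$.

Take $\Lambda=\Lambda(\kappa)$ so large that exact adversarial examples are within $\kappa^2$ of this set and the errors $\mathcal O(1/\Lambda)$ at the points $p_\alpha$ are at most $\kappa$. The first $m'$ pre-activations are then within $o(1)$ of those at $p_\alpha$. Since $\phi_0\ge0$ and $\sum\chi\le2$, the output is at least $F_\alpha(U)-o(1)$. By optimality it is at most the output at $p_\alpha$. This proves (∗) for balls.

*Passing to the limit.* Suppose that the first claim fails along a sequence $\kappa\to0$. Pass to a subsequence on which the sample and all the actions supplied by (∗) are constant. By induction on $t$, the blocks $U_t$ converge to the run that plays these actions. By (∗), that run is exact and the margins converge, a contradiction.

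For the second claim, attack with $p_\alpha$ whenever the rule's run plays $\alpha$. The trajectories again converge, so these choices are $\beta$-optimal for small $\kappa$. Only finitely many states $U$ occur over all samples and times. For small $\kappa$, distinct states give distinct $W$, so the choices define a function of $(z,W)$. Extend it elsewhere by an exact attack. □

### C.2 The Construction

Let $L=\lfloor\max\{m,d\}/10\rfloor$. Take positive integers $N\le L/1000$ and $k\le c\min\{Q/\ln T,m,d\}$. Choose codewords $v_\sigma\in\{\pm L^{-1/2}\}^L$, indexed by $\sigma\in\{\pm1\}^N$, with
$$|\langle v_\sigma,v_{\sigma'}\rangle|\le1/16\qquad(\sigma\ne\sigma').$$
Random codewords fail with probability at most $4^Ne^{-L/512}<1$.

**Blocks.** Block $j\in[k]$ consists of a tally $q_j\in\mathbb R^N$, a scalar $\theta_j$, a tag $g_j\in\mathbb R^L$ and a memory $b_j\in\mathbb R^L$. These are mutually orthonormal coordinates of $U$, arranged in one of two ways.

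- *Row layout ($m\ge d$).* Take five disjoint groups of $L$ neurons. Block $j$ lies in row $j$ of $U$. The tally is $N$ entries of group 1. The scalar is the component of group 2 along its constant unit vector. The tag and memory are groups 3 and 4. Let $\nu_0$ be the constant unit vector on group 5.
- *Column layout ($d>m$).* Take three disjoint groups of $M$ neurons, where $M\in(m/12,m/6]$ is a power of two. Let $\nu_j$ and $\nu_j'$ be the $j$-th normalized Hadamard rows on groups 1 and 2. Let $\nu_0$ be the constant unit vector on group 3. Then $(q_j,\theta_j,g_j)$ are the first $N+1+L$ coordinates of $U\nu_j$. The memory $b_j$ occupies the same coordinates as $g_j$, but in $U\nu_j'$. In Case 3 below, $\nu_j$ is instead the $j$-th coordinate vector of group 1.

Note that $L^{-1/2}\le4\rho$ in the row layout and $M^{-1/2}\le4\rho$ in the column layout. In both, we reserve two further input coordinate vectors $e'$ and $e''$.

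**Types.** Let $\zeta>0$ be sufficiently small in terms of all other parameters. A *data type* $(j,i,\pm)$, with $j\in[k]$ and $i\in[N]$, has the action
$$\mathrm{Write}=\tfrac1{20}\pm\zeta q_{j,i},$$
and further actions given in Section C.3. Let $n_{j,i,\pm}$ be its count in the sample. Define $\sigma_j\in\{\pm1\}^N$ by $\sigma_{j,i}=+1$ if and only if $n_{j,i,+}>n_{j,i,-}$.

The *timer* type is used only in part (a). Its single action is $\frac14\langle U,e''\nu_0^\top\rangle-\tau$.

The *driver* type has probability $1/3$. Each of its actions equals $1/2$ plus a listed value. Two of the listed values are
$$\mathrm{Stop}=0,\qquad\mathrm{Wait}=\tfrac14\langle U,e'\nu_0^\top\rangle-1.$$
The rest belong to the blocks, and depend on which of $\beta,\eta,\rho$ is largest, with ties resolved against $\beta$. We omit the block index, let $\sigma$ range over $\{\pm1\}^N$, and put $\mathrm{Sel}_\sigma=\zeta\langle\sigma,\zeta^2\mathbf 1-q\rangle$.

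*Case 1 ($\beta$ is largest).* Let $\gamma=\beta/20000$ and $\mathrm{Push}_\sigma=\gamma\langle b,v_\sigma\rangle$. The driver follows this rule:

1. If $\mathrm{Wait}<0$, play Wait.
2. Otherwise, in the first block with $\|b\|<1$, play $\mathrm{Push}_\sigma$ for the $\sigma$ minimizing $\mathrm{Sel}_\sigma$.
3. If there is no such block, play Stop.

If the prescribed action is not within $\beta/2$ of the minimum, the driver plays a minimizer instead. The other types play minimizers. Ties are broken in a fixed order.

*Case 2 ($\eta$ is largest).* Let $\gamma=\eta/20000$ and
$$\mathrm{Seed}_\sigma=\frac\theta8+\frac{\langle g,v_\sigma\rangle}{32}-\frac\eta{1000}+\mathrm{Sel}_\sigma,\qquad
\mathrm{Flip}_{\sigma,\pm}=\pm\frac{\langle g,v_\sigma\rangle}{16}+\gamma(\langle b,v_\sigma\rangle+2).$$

*Case 3 ($\rho$ is largest).* Let $R=1/10$, $c_0=R^2/40$, $\gamma=\rho c_0$ and
$$\begin{aligned}
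\mathrm{Seed}_\sigma&=\rho\Big(\frac{\theta+\langle g,v_\sigma\rangle}2-\frac{\eta\rho}{100}-2c_0\Big)+\mathrm{Sel}_\sigma,\\
\mathrm{Grow}_A&=\rho(A-2c_0),\\
\mathrm{Push}_\sigma&=\rho\,\Pi_\sigma+\gamma(\langle b,v_\sigma\rangle-1).
\end{aligned}$$
In the row layout,
$$A=\frac{\theta^2+\|g\|^2}{128},\qquad\Pi_\sigma=\frac12\sum_{l=1}^L\big(R/\sqrt L-\operatorname{sign}(v_{\sigma,l})\,g_l\big)_+^2.$$
Here $\theta^2$ is implemented as the sum of squares of the entries in group 2, which stay equal to one another. In the column layout,
$$A\in\Big\{\frac{\theta^2}{50}\Big\}\cup\Big\{\frac{(4\langle g,v_\sigma\rangle-3\theta)^2}{50}\Big\}_{\sigma},\qquad\Pi_\sigma=\frac12(R-\langle g,v_\sigma\rangle)_+^2.$$
Each quadratic is continued linearly once its slope in the pre-activation reaches one. The invariants below stay inside the quadratic region.

All of these are valid actions. In the row layout, each block action has input $e_j$ and is a sum of functions of single entries, with first and second derivatives bounded by $\rho$. In the column layout, the linear actions have rank-one coefficient matrices of the permitted size. Grow uses neuron $j$ alone. In Case 3, Push applies the single input $v_\sigma$ to neuron $j$ and to group 2.

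**Lemma C.2.** Suppose that the driver's frequency $\hat p$ lies in $[0.33,0.34]$. Consider the run of the rule in Case 1, or any exact run in Cases 2 and 3. As long as the data types in the sample have played only Write,
$$b_j=\mu_jv_{\sigma_j}\quad\text{with}\quad0\le\mu_j\le4\quad\text{for all }j.$$
At all such times $t\ge T/10$, we also have $\mu_j\ge1$ for all $j$, and the driver's margin is at least $0.49$.

*Proof.* The driver plays Wait at time 0. Each play raises Wait by at least $\eta/144$, and Wait is played only when it is nonpositive. So it is played at most $145/\eta$ times.

Throughout, $\mathrm{Sel}_\sigma=\mathcal O(\zeta^2)$. Until a Seed is played in block $j$,
$$q_{j,i}=t\eta\zeta\,\lambda(1/20)\,\frac{n_{j,i,+}-n_{j,i,-}}n+\mathcal O(\zeta^3).$$
At these times, for $t\ge1$, the unique minimizer of Sel is $\sigma_j$.

We now follow one block. Write $v=v_{\sigma_j}$, and call the other codewords *wrong*. The coordinates $\theta,g,b$ change only when the driver plays in this block. Under the invariants below, all listed block values are at least $-0.01$, and those played are at most $0.01$. A play therefore adds $h$ times the gradient of the action, where
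$$h=\eta\hat p\,\lambda(\tfrac12+\text{listed value})\in[\eta/9,\eta/7].$$

*Case 1.* Each prescribed Push adds $h\gamma v$ to $b$. Thus $\mu\le2$, and all Push values lie in $[-2\gamma,2\gamma]$. The prescribed action is always within $4\gamma<\beta/2$ of the minimum. The block is played $\mathcal O(1/(\eta\beta))$ times, and $\mu\ge1$ when Stop is played.

*Case 2.* Initially every Flip is positive and every Seed is negative. The first play in the block is therefore $\mathrm{Seed}_{\sigma_j}$, which gives $\theta=h/8$ and $g=(h/32)v$. We claim that from then on $\theta$ is constant and
$$g=\pm rv,\qquad\eta/310\le r\le\eta/210,\qquad b=\mu v,\qquad0\le\mu\le4.$$

Under this invariant, every Seed is at least $\eta(\frac1{576}-\frac1{6720}-\frac1{1000})-\mathcal O(\zeta^2)>0$. Every Flip with a wrong codeword is at least $-r/256+7\gamma/4>0$. The only block action that can be played is thus the Flip with value
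$$-r/16+\gamma(\mu+2).$$
This value is negative if $\mu<1$ and positive if $\mu>3.96$. A play increases $\mu$ by $h\gamma$, so $\mu$ stays at most 4. It also reverses the sign of the tag and replaces $r$ by
$$\Psi(r,\mu)=\frac{\eta\hat p}{16}\,\lambda\Big(\frac12-\frac r{16}+\gamma(\mu+2)\Big)-r.$$

Let $r_0,r_1,\dots$ be the successive values of $r$. The Seed and the first Flip have listed values in $[-\eta/1000-\mathcal O(\zeta^2),0]$. Since $|\lambda'|\le1/4$, this gives $|r_1-r_0|\le\eta/64000$. Moreover $|\partial_r\Psi|\le1$ and $|\partial_\mu\Psi|\le\eta\gamma/64$, while $\mu$ increases by at most 4 in total. Therefore $|r_{l+1}-r_l|\le\eta/50000$ for every $l$. Since also $r_l+r_{l+1}\in[\eta/144,\eta/112]$, the invariant is preserved.

The block is played $\mathcal O(1/\eta^2)$ times. When Stop is played, all listed values are nonnegative, so the block has been seeded and $\mu\ge1$.

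*Case 3.* Initially the Seeds are below the Grow and Push values. The first play is again $\mathrm{Seed}_{\sigma_j}$. It gives $g=rv$ with $r=\theta=\rho h/2$. Put $B=r+\theta$ and $\Delta=r-\theta$. We claim that from then on
$$g=rv,\qquad\eta\rho/9\le B\le3.9R,\qquad|\Delta|\le B/50,\qquad b=\mu v,\qquad0\le\mu\le2.$$
Let $A_*$ be the least value of $A$. We first show that
$$B^2/300\le A_*\le B^2/200,\tag{2}$$
and that a minimizing Grow preserves $g\parallel v$ and $|\Delta|\le B/50$, while multiplying $B$ by a factor in $[1+\rho h/64,\,1+\rho h/50]$.

In the row layout, $A_*=(B^2+\Delta^2)/256$, and Grow multiplies $(\theta,g)$ by $1+\rho h/64$. In the column layout, $\sqrt{2A}$ takes the following values:

- $(B-\Delta)/10$ for the action $\theta^2/50$;
- $(B+7\Delta)/10$ for the codeword $v$;
- at least $(3\theta-r/4)/5>B/5$ for a wrong codeword.

The minimum lies in $[0.086B,0.1B]$, which gives (2). The first action is a minimizer only if $\Delta\ge0$. It raises $B$ and lowers $\Delta$, each by $\rho h\sqrt{2A_*}/5$. The second is a minimizer only if $\Delta\le0$. It raises $B$ by that amount and raises $\Delta$ by seven times that amount, which is at most $B/50$. This proves the assertions about Grow.

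Grow is played only if $A_*\le2c_0$, which implies $B\le\sqrt{15}R$. Hence $B\le3.9R$ is preserved, and $r\le2R$.

Every Seed is now at least $\rho(0.1B-2c_0)$. This exceeds the least Grow value, so no Seed is played again.

For a wrong codeword, $\Pi_\sigma\ge R^2/5=8c_0$. In the column layout, this follows from $\langle g,v_\sigma\rangle\le R/8$. In the row layout, it holds because the two codewords differ in at least $15L/32$ places. Thus every wrong Push is positive.

For the codeword $v$, we have $\Pi_{\sigma_j}=\frac12(R-r)_+^2$. If $r<R$, then (2) gives $A_*<c_0$, so
$$\mathrm{Grow}_{A_*}<-\gamma\le\mathrm{Push}_{\sigma_j}.$$
Push is therefore played only when $r\ge R$ and $\mu\le1$. Its only effect is then to add $h\gamma v$ to $b$. This completes the induction.

The block is played $\mathcal O\big(\ln(9/(\eta\rho))/(\eta\rho)\big)$ times. The logarithm is at most $\ln T$, because $\eta\rho T\ge Q/3$. When Stop is played, $A_*\ge2c_0$, so $r\ge R$. Nonnegativity of Push then gives $\mu\ge1$.

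*Counting steps.* In every case, the number of plays other than Stop is at most
$$\frac{145}\eta+\frac{Ck\ln T}{\eta\max\{\rho,\eta,\beta\}}\le\frac{3T}Q(145+Ck\ln T)<\frac T{10}-1.$$
So Stop is played before time $T/10$. At that time $\mu_j\ge1$ for all $j$ and $\mathrm{Wait}\ge0$. None of these quantities ever decreases. □

### C.3 Proof of Theorem 3.2

By Lemma C.1, it suffices to prove both parts for menu problems and then take $\zeta$ and $\epsilon$ small. In the row layout, the inputs used are $e_j$, $e'$, $e''$ and $(e_j+e'')/\sqrt2$, which meet the condition for Euclidean balls. Cases 2 and 3 cover every exact run, and hence every exact attack.

*Proof of part (b).* Take $k$ and $N$ as large as permitted. Then $kN\ge2n$ when $n\le cP$. Spread probability $2/3$ uniformly over the types $(j,i,+)$. Give $(j,i,+)$ the further actions
$$\mathrm{Read}_{j,\sigma}=\tfrac14\big(\tfrac12-\langle b_j,v_\sigma\rangle\big)\qquad\text{for all }\sigma\text{ whose }i\text{-th entry is }-1.$$
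By Hoeffding's inequality, $\hat p\in[0.33,0.34]$ with probability at least $1-2e^{-cn}$.

A type in the sample has $\sigma_{j,i}=+1$, so all its Reads use wrong codewords. While Lemma C.2 applies, these Reads are at least $1/16$, which exceeds Write. By induction, the lemma applies up to time $T$.

For $t\ge T/10$, every training example has margin at least $1/20-\mathcal O(\zeta^2)$. An unseen type has $\mathrm{Read}_{j,\sigma_j}\le-1/8$ on its menu. The unseen types have total probability at least $1/3$.

Finally, the driver plays only Wait until its value reaches $-0.01$, and each play raises it by less than $0.03$. At some early time, therefore, $\mathrm{Wait}\in[-0.25,-0.1]$ and all $b_j=0$. Every type then has margin at least $1/20-\mathcal O(\zeta^2)$. □

*Proof of part (a).* Let $N=\min\{\lfloor L/1000\rfloor,\lfloor n/3\rfloor\}$. Take the largest permitted $k$ with $3kN\le n$. Then $kN\ge c\min\{P,n\}$, and $N$ exceeds any prescribed absolute constant when $C$ is large.

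Give probability $1/3$ to the timer, and spread $1/3$ uniformly over the $2kN$ data types. Write $\langle b_j,v_\sigma\rangle=\langle U,x\nu^\top\rangle$ with unit vectors $x$ and $\nu$, and put
$$M_{j,\sigma}=(x+e'')(\nu+\nu_0)^\top,\qquad\|M_{j,\sigma}\|_F=2.$$
With $\epsilon_0=10^{-4}$, give $(j,i,\pm)$ the further actions
$$\mathrm{Read}_{j,\sigma}=\tfrac1{20}+\epsilon_0\Big(\frac\tau{100}+5-\langle U,M_{j,\sigma}\rangle\Big)\qquad\text{for all }\sigma\text{ whose }i\text{-th entry is }\mp1.$$

Suppose first that the driver and the timer both have frequency in $[0.33,0.34]$. Let $H_t$ be the timer's cumulative contribution to $\langle U_t,e''\nu_0^\top\rangle$. The timer's margin is negative, so $H_t$ increases by between $\eta/25$ and $\eta/11$ per step. Let $t_1$ and $t_2$ be the first times at which $H_t$ reaches $\tau/100$ and $\tau/100+4.5$. Then
$$T/10\le t_1\le t_2\le T,\qquad\eta(t_2-t_1)\le114.$$

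Until a Read is played, $\langle U_t,M_{j,\sigma}\rangle=H_t+\langle b_j,v_\sigma\rangle$. By induction and Lemma C.2, no Read is played before $t_1$. At time $t_1$, therefore, $b_j=\mu_jv_{\sigma_j}$ with $\mu_j\in[1,4]$.

Between $t_1$ and $t_2$, the Reads change any $\langle U,M_{j,\sigma}\rangle$ by at most $114\cdot4\epsilon_0$. The driver changes it by at most $114\gamma\le114/20000$, and Write does not change it. Consequently, at time $t_2$,
$$\frac\tau{100}+5-\langle U,M_{j,\sigma}\rangle+\mu_j\langle v_{\sigma_j},v_\sigma\rangle\in[0.34,\,0.56].$$
Every wrong Read thus exceeds Write, while
$$\tfrac1{20}-4\epsilon_0\le\mathrm{Read}_{j,\sigma_j}\le\tfrac1{20}-0.4\epsilon_0.$$
It follows that type $(j,i,\sigma_{j,i})$ has loss $\ell(1/20)+\mathcal O(\zeta^2)$. The opposite type has loss $\ell(1/20)+\delta_j<1$, where $\delta_j\ge10^{-5}$ does not depend on $i$.

Let $n_j$ be the number of examples in block $j$, and let $X_j=\sum_i|n_{j,i,+}-n_{j,i,-}|$. The opposite types of block $j$ have total probability $1/(6k)$ and total count $(n_j-X_j)/2$. Let $Y$ be the $\ell_1$ distance between the empirical and true probabilities of the $k+2$ classes formed by the blocks, the driver and the timer. Then the gap of the run satisfies
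$$\max_{t\le T}\varepsilon_{gen}\ge\frac{10^{-5}}{2n}\sum_jX_j-600Y-\mathcal O(\zeta^2).\tag{3}$$
If either frequency lies outside $[0.33,0.34]$, then $Y\ge1/300$, and (3) holds trivially.

By the Cauchy–Schwarz inequality, $\mathbb EY\le\sqrt{(k+2)/n}$. For $Z=n_{j,i,+}-n_{j,i,-}$, we have $\mathbb EZ^2=n/(3kN)\ge1$ and $\mathbb EZ^4\le4(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb E|Z|\ge\frac12\sqrt{n/(3kN)}$. Taking expectations in (3),
$$\mathbb E\max_{t\le T}\varepsilon_{gen}\ge c\sqrt{kN/n}-C\sqrt{k/n}-\mathcal O(\zeta^2).$$
For $N$ large and $\zeta$ small, this is at least $\frac c2\sqrt{kN/n}$, as required. □
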